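# BrSC: A Small-Memory and Near-Optimal Algorithm for Sampling-Based GNN Training at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable training methods for Graph Neural Networks (GNNs) either keep a table of node features or explore a neighborhood that grows exponentially with depth. Sparse moving averages were proposed as a way to shrink the table, but the cost of giving it up has remained unknown. We show that, for networks with nonexpansive layers, this cost is quasi-polynomial. On any $N$-node graph, directed or not, and at any width, our algorithm evaluates or trains a $T$-layer network to accuracy $\varepsilon$ while holding only $\mathrm{polylog}(NT/\varepsilon)$ feature vectors. Its running time is $N^{\tilde O(\log(1/\varepsilon))}$, where the tilde hides powers of $\log T$ and $\log\log(N/\varepsilon)$. The algorithm stores features at logarithmically many nodes of one random walk, occasionally redraws a segment of the walk, and recomputes its moving averages on demand. We also prove that every algorithm with $N^{0.99}$ bits of memory needs $N^{\Omega(\log(1/\varepsilon))}$ oracle calls, already at polylogarithmic depth. At that depth the two exponents agree up to a factor $(\log\log N)^4$.

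## 1 Introduction

A GNN computes the feature of a node from the features of its neighbors, which are computed in the same way. Sampling the neighbors makes each aggregation cheap. The sampling noise, however, passes through the nonlinear layers above it and becomes a bias.

There are two standard remedies. Stochastic Compositional Optimization (SCO) and historical-embedding methods maintain an estimate for every node (Chen et al., 2018; Cong et al., 2021; Yu et al., 2022), so their memory is linear in the graph size $N$. Nested sampling methods draw several fresh neighbors per layer (Sato et al., 2022; Şen et al., 2026), so their running time is exponential in the depth $T$.

The SpSC algorithm (Anonymous, n.d.) aims to avoid both costs by keeping the moving averages of recently sampled nodes only. As its authors observe, the buffer in their analysis must grow with the accuracy until it covers the graph. This leaves their basic question open: what does provable training cost when the buffer really is much smaller than the graph?

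We answer this question for nonexpansive layers. Our Bridge-resampled Stochastic Compositional (BrSC) method uses polylogarithmic memory and quasi-polynomial time at every depth. The reason it works is that a node far down a random walk carries only $O(\log N)$ bits of information about all the earlier steps. Most steps can therefore be redrawn almost independently while that node, and the feature already computed there, stay fixed. The sampled computation graph merges as quickly as it branches.

We then show that quasi-polynomial time is necessary for any buffer of $N^{1-\Omega(1)}$ bits, whatever it stores. In the worst case, each additional bit of accuracy multiplies the cost by a power of $N$. With a full table, $NT$ layer evaluations give the exact features.

## 2 Background and Motivation

### 2.1 GNN Computation

Let $P$ be a row-stochastic matrix on $N\ge2$ nodes. Starting from $h_v^{(0)}=x_v\in\mathbb R^d$, the network computes

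$$z_v^{(l)}=\sum_u P_{vu}h_u^{(l-1)},\qquad h_v^{(l)}=\mathrm{Upd}_v^{(l)}(z_v^{(l)},\theta),\qquad 1\le l\le T. \tag{1}$$

The updates may depend on the node and the layer. They take values in $\mathbb R^d$ for $l<T$. The last update includes the loss and returns a scalar. Norms are Euclidean for vectors and operator norms for matrices. A GCN with symmetric normalization has form (1) after $h_v$ is divided by $\sqrt{\deg v}$.

### 2.2 Sampling-based GNN Training with Limited Memory

The objective $F(\theta)$ is the average of $h_v^{(T)}$ over the labelled nodes. Training seeks a point with $\|\nabla F(\theta)\|\le\varepsilon$.

An algorithm has read-only access to the entries of $P$. An *oracle call* returns either an input feature $x_v$, or the value and Jacobian of one update at a chosen argument.

Our upper bounds count oracle calls and all other operations on scalars and vectors, and they count all working memory. Our lower bound counts oracle calls only. There, an algorithm *has $S$ bits* if it retains at most $S$ bits between consecutive calls and forms its output from its final state. The graph, the call counter, a random tape and all computation are free.

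### 2.3 The Issue with Naive Recomputation

Recomputing discarded features does not solve the problem. Depth-first evaluation of (1) can take $2^T$ steps with just two neighbors per node. Moreover, a schedule that computes each feature from stored features of its neighbors needs $\Omega(\min\{N,T\})$ of them at once on a pyramid graph, however much time it takes (Cook, 1974). Polylogarithmic memory therefore requires a different way of evaluating the network.

## 3 Bridge-Resampled Stochastic Compositional Gradient Descent

Lemma 4 converts (1), with a small error, into a *binary network* with layers $0,\dots,n$ and at most $N^2$ nodes per layer. For accuracy $\varepsilon$ and features bounded by $D$, its parameters are

$$b=\lceil\log_2(4NTD/\varepsilon)\rceil,\qquad n=bT+1,\qquad m=\lceil\log_2(n+1)\rceil. \tag{2}$$

Layer $0$ is a single node $o$ with value $0$. Every other node $v$ has two children $v_+,v_-$, possibly equal, in the preceding layer. Its value is $h_v=\sigma_v((h_{v_+}+h_{v_-})/2)$.

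A *walk* moves repeatedly to a uniformly random child. Let $\pi(v,w)$ be the probability that the walk from $v$ visits $w$. For $w$ below $v$ with $\pi(v,w)>0$, define

$$\xi_v(w)=\frac{\pi(v_+,w)-\pi(v_-,w)}{2\pi(v,w)},\qquad \chi_c(v)=\sum_{w\text{ in layer }c}\pi(v,w)\,\xi_v(w)^2. \tag{3}$$

The number $\chi_c(v)$ measures how much the position in layer $c$ reveals about the first step from $v$.

BrSC evaluates the network upward along one walk. At node $v$ it occasionally redraws the walk between $v$ and a stored node below, evaluates this new *bridge*, and averages the two results. The redraw probabilities are proportional to $\chi_c(v)$.

These rare averages do not remove the bias, but they stabilize a control variate that does. Write $H_j(v)$ for the estimate of $h_v$ at stage $j$. The control variate is the moving average

$$\mu_0(v)=0,\qquad \mu_{j+1}(v)=(1-\beta)\mu_j(v)+\beta\,\frac{\mathbb EH_j(v_+)-\mathbb EH_j(v_-)}2. \tag{4}$$

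It is never stored. Whenever it is needed, it is estimated by fresh calls to earlier stages. Section 4 gives the complete procedure.

**Assumption 1.** *Every update is $1$-Lipschitz in $z$.*

**Assumption 2.** *There is $D\ge1$ with $\|h_v^{(l)}\|\le D$ for all $v$, all $l<T$ and all $\theta$.*

For a fixed GCN, Assumption 1 holds with ReLU activations and weights of spectral norm at most one.

**Theorem 1.** *Let $0<\varepsilon\le D$ and $\lambda=m+\log_2(D/\varepsilon)$, with $m$ as in (2). Under Assumptions 1–2, for any $v,l,\theta$, BrSC returns $\hat z$ with $\mathbb E\|\hat z-z_v^{(l)}\|^2\le\varepsilon^2$. It always uses at most*

$$N^{O(m^4\lambda)}\ \text{operations}\qquad\text{and}\qquad O(m^5\lambda\log N)\ \text{stored vectors, scalars and indices}.$$

Here $m=O(\log T+\log\log(4ND/\varepsilon))$, and the constants do not depend on the width $d$. Even at depth $T=\mathrm{poly}(N)$, only polylogarithmically many features are held at once.

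The theorem extends to layers with Lipschitz constants $C_l\ge1$. Rescaling layer $l$ by $\prod_{k>l}C_k$ gives the same statement with $D\prod_lC_l$ in place of $D$.

**Applying the Estimator to Training.** For gradients we add a smoothness condition.

**Assumption 3.** *Every update is differentiable, satisfies $\|\partial_\theta\mathrm{Upd}\|\le1$, and has a Jacobian that is $L$-Lipschitz in $(z,\theta)$, where $L\ge1$. Also, $F(\theta_0)-\inf F\le\Delta$.*

In each iteration, draw a uniform labelled node $v_T$ and then $v_{l-1}\sim P_{v_l,\cdot}$. Let $\hat A_l$ and $\hat B_l$ be the partial Jacobians in $z$ and $\theta$ of $\mathrm{Upd}^{(l)}_{v_l}$, taken at the BrSC estimate of $z_{v_l}^{(l)}$. The step is

$$\theta_{k+1}=\theta_k-\eta\,\hat G^\top,\qquad \hat G=\sum_{l=1}^T\hat A_T\cdots\hat A_{l+1}\hat B_l. \tag{5}$$

**Theorem 2.** *Under Assumptions 1–3, run (5) for $K$ iterations with $\eta=(LT^5K)^{-1/2}$ and estimation accuracy $1/(LT^2\sqrt K)$. Then*

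$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\theta_k)\|^2\le(2\Delta+1)\sqrt{\frac{LT^5}{K}}+\frac1K. \tag{6}$$

*Each iteration makes $T$ sequential calls to the estimator of Theorem 1 and keeps $O(1)$ further feature and parameter vectors.*

**Limits of Any Small Buffer.** The dependence on $N$ and $\varepsilon$ cannot be made polynomial.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $0<\varepsilon\le c_0$, and let $S,T,N$ be positive integers with $T\ge\ln(1/\varepsilon)\ln^2N$ and $N\ge C_0TS$. There is an $N$-node graph, with each row of $P$ uniform on one or two nodes, and a random $T$-layer network on it satisfying Assumptions 1–3 with*

$$\theta_0=0,\qquad D=\Delta=1,\qquad L\le C_0T/\varepsilon,\qquad d\le C_0T^3/\varepsilon^2.$$

*On this network, any algorithm with $S$ bits that makes at most*

$$\big(N/(TS)\big)^{c_0\ln(1/\varepsilon)}$$

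*oracle calls finds a point with $\|\nabla F(\theta)\|\le\varepsilon$ with probability less than $1/4$. The same holds for estimating $z_v^{(T)}$ at the labelled node to within $2\varepsilon$.*

Theorem 3 covers every sampler, eviction rule and compression scheme. It does not conflict with the statements in the SpSC paper, whose variance and norm constants refer to entire $N\times d$ arrays and may grow with $N$.

## 4 Implementation Details

For $k\ge1$, let $\mathrm{low}(k)$ be the largest power of two dividing $k$, and put $k^-=k-\mathrm{low}(k)$. Define $\mathcal C(k)=\{k,k^-,k^{--},\dots,0\}$ and $\mathcal C^+(k)=\mathcal C(k)\setminus\{0\}$. For $k\le n$ we have $|\mathcal C^+(k)|\le m$. Binary expansion shows that, for $c,k\ge1$,

$$c\in\mathcal C(k)\iff c\le k<c+\mathrm{low}(c),\qquad\text{and}\qquad \mathcal C(k^-)\subseteq\mathcal C(k-1). \tag{7}$$

A *buffer at layer $k$* holds one node and one vector for each layer in $\mathcal C(k)$. Its *top* is the entry for layer $k$. For $c\in\mathcal C(k)$, the buffer $B|_c$ keeps only the entries of $B$ for $\mathcal C(c)$. Let $B_\circ$ be the buffer containing just $(o,0)$, and set

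$$\alpha=\frac1{32m^2\ln N},\qquad \beta=\frac\alpha{2m}. \tag{8}$$

**Algorithm 1: The stage-$j$ estimator.** Every call uses fresh randomness.

$H_j(v)$ returns the top vector of $\mathrm{Push}_j(v,\mathrm{Run}_j(v,B_\circ))$, and $H_j(o)=0$.

$\mathrm{Run}_j(v,B)$, for $v$ in layer $l$ and $B$ at a layer $k<l$:

1. For $i=k+1,\dots,l-1$, let $w$ be the top node of $B$. Draw $w'$ in layer $i$ with probability $\pi(v,w')\pi(w',w)/\pi(v,w)$, and set $B\leftarrow\mathrm{Push}_j(w',B)$.
2. Return $B$.

$\mathrm{Push}_j(v,B)$, for $v$ in layer $l$ and $B$ at layer $l-1$ with top $(u,y)$:

1. With each $\bar H_i$ an average of $n$ independent calls to $H_i$, compute
$$\hat\mu=\sum_{i<j}\beta(1-\beta)^{j-1-i}\,\frac{\bar H_i(v_+)-\bar H_i(v_-)}2.$$
2. Set $X\leftarrow y-\xi_v(u)\hat\mu$.
3. Select at most one $c\in\mathcal C^+(l-1)$, choosing $c$ with probability $\alpha\chi_c(v)$.
4. (*Redraw.*) If $c$ was selected, let $(u',y')$ be the top of $\mathrm{Run}_j(v,B|_{c^-})$, and set $X\leftarrow\frac12\big(X+y'-\xi_v(u')\hat\mu\big)$.
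5. Return $B|_{l^-}$ with the entry $(v,\sigma_v(X))$ added.

The probabilities in step 3 sum to at most $\alpha m\le1$. BrSC returns $H_J$ at the target node, where

$$J=\left\lceil\frac1\beta\ln\frac{44nD^2}{\beta\varepsilon^2}\right\rceil. \tag{9}$$

To obtain worst-case resource bounds, give each Push call weight $2^r$, where $r$ is the number of redraws enclosing it. BrSC stops and returns $0$ as soon as the total weight exceeds

$$M=16(D/\varepsilon)^2(5n^2)^{J+1}. \tag{10}$$

The probabilities $\pi(v,w)$ are not stored. Following Savitch (1970), we compute them recursively by summing $\pi(v,w')\pi(w',w)$ over the middle layer. This takes $N^{O(m)}$ operations and $O(m)$ scalars and indices.

Long numbers are not needed either. The control flow does not depend on the vectors, and the absolute values of the coefficients in $\hat\mu$ sum to at most one. If each Push has rounding error at most $\zeta$, the largest error through stage $j$ satisfies $E_j\le n(E_{j-1}+\zeta)$, so $E_J\le(2n)^{J+1}\zeta$. The same recursion with $\zeta=2D$ bounds the distance of every estimate from its true value. Hence $O(\log M+\log d)$ bits per coordinate suffice. The sampling probabilities need only be accurate to an inverse polynomial in the operation count.

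## 5 Evaluation

This is a theoretical study, so we compare guarantees. Table 1 concerns the estimation of one aggregated feature.

**Table 1: Memory and cost at accuracy $\varepsilon$, with $D=1$.**

| Method | Memory | Cost |
|---|---|---|
| Full table | $\Theta(N)$ vectors | $O(NT)$ oracle calls |
| Nested sampling (Sato et al., 2022) | no table | $O(\varepsilon^{-2T}\log^{T-1}(1/\varepsilon))$ for fixed $T$ |
| Multilevel Monte Carlo (Şen et al., 2026) | no table | $O(\varepsilon^{-2}\log^{2T-2}(1/\varepsilon))$ for fixed $T$ |
| BrSC (Theorem 1) | $\mathrm{polylog}(NT/\varepsilon)$ vectors | $N^{\tilde O(\log(1/\varepsilon))}$ |
| Any algorithm (Theorem 3, in the range below) | $N^{0.99}$ bits | $N^{\Omega(\log(1/\varepsilon))}$ |

**Tightness.** Take $N^{-0.1}\le\varepsilon\le1/\ln N$ and $T=\lceil\ln(1/\varepsilon)\ln^2N\rceil$, with $d$ and $L$ as in Theorem 3. Then $m=O(\log\log N)$, and BrSC fits in $d\cdot\mathrm{polylog}\,N$ bits. For every memory size from this amount up to $N^{0.99}$ bits, the complexity of both inference and training lies between

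$$N^{\Omega(\log(1/\varepsilon))}\qquad\text{and}\qquad N^{O(\log(1/\varepsilon)(\log\log N)^4)}.$$

**Limitations.** We do not close the gap in the exponent. BrSC establishes what is possible in little memory, and we do not propose it as a practical replacement for SpSC. It reads the entries of $P$, so neighbor samples alone are not its access model. The lower bound uses directed graphs and black-box, node-dependent updates, and particular architectures may be easier.

## 6 Related Work

Stored node estimates underlie the methods of Chen et al. (2018), Cong et al. (2021), Fey et al. (2021) and Yu et al. (2022). SpSC is the closest work in its goal, and it is the source of our question.

Without a table, Sato et al. (2022) bound the cost of nested neighbor sampling. Syed & Wang (2023) and Şen et al. (2026) improve the dependence on accuracy for general nested expectations, with bounds that remain exponential in depth. Polynomial dependence on depth is known for special structures. These include optimal stopping at fixed accuracy (Chen & Goldberg, 2018) and the nested expectations treated by multilevel Picard methods (Beck et al., 2020).

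Several of our ingredients have earlier sources. Recomputing all previous stages is characteristic of multilevel Picard methods. Subtracting martingale increments from a pathwise recursion is the idea of Rogers (2002). Combining rare averaging with a control variate parallels ProxSkip (Mishchenko et al., 2022). Bounding the influence of one step by an entropy increment follows Benjamini et al. (2015), and Lemma 7 uses the moment argument of Garsia (1973). The buffer layout is that of Fenwick (1994). Our contribution is the bridge-resampling process, which stabilizes a nonlinear vector recursion while keeping the sampled computation small.

The interval argument in our lower bound comes from pebbling (Lengauer & Tarjan, 1982), and its transfer to bounded-memory algorithms follows the approach of Dwork et al. (2005). Hidden random directions are standard in oracle lower bounds (Carmon et al., 2020). The new ingredient is a threshold gate, built from averages and nonexpansive maps, that loses almost none of its signal.

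## 7 Conclusion

For nonexpansive GNNs, discarding the table of moving averages has a quasi-polynomial cost. Polylogarithmically many stored features suffice at any depth, and a buffer of $N^{0.99}$ bits cannot restore polynomial time. It remains open whether the factor $m^4$ can be removed from the exponent.

## References

Anonymous. SpSC: A fast and provable algorithm for sampling-based GNN training. Manuscript under double-blind review, n.d.

C. Beck, A. Jentzen, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989, 2020.

I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 2015.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

J. Chen, J. Zhu, and L. Song. Stochastic training of graph convolutional networks with variance reduction. *ICML*, 2018.

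Y. Chen and D. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

W. Cong, M. Ramezani, and M. Mahdavi. On the importance of sampling in training GCNs: Tighter analysis and variance reduction. arXiv:2103.02696, 2021.

S. Cook. An observation on time-storage trade off. *JCSS*, 1974.

C. Dwork, M. Naor, and H. Wee. Pebbling and proofs of work. *CRYPTO*, 2005.

P. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 1994.

M. Fey, J. Lenssen, F. Weichert, and J. Leskovec. GNNAutoScale: Scalable and expressive graph neural networks via historical embeddings. *ICML*, 2021.

A. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

T. Lengauer and R. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. *JACM*, 1982.

K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.

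L. C. G. Rogers. Monte Carlo valuation of American options. *Mathematical Finance*, 2002.

R. Sato, M. Yamada, and H. Kashima. Constant time graph neural networks. *ACM TKDD*, 2022.

W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *JCSS*, 1970.

B. Şen, Y. Hu, and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.

Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

H. Yu et al. GraphFM: Improving large-scale GNN training via feature momentum. *ICML*, 2022.

## 8 Appendix

### 8.1 Proof to Theorem 1

#### 8.1.1 Supporting Lemmas

**Lemma 4.** *There is a binary network with at most $n$ layers above $o$ and at most $N^2$ nodes per layer in which every $\sigma_v$ is $1$-Lipschitz, every value has norm at most $2D$, and one value is within $\varepsilon/4$ of the target $z_v^{(l)}$. Children can be computed with $\mathrm{poly}(N,b)$ operations and $O(1)$ scalars.*

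*Proof.* Round the cumulative sums of each row of $P$ down to multiples of $2^{-b}$. Each entry changes by less than $2^{-b}$. By Assumptions 1–2, the largest feature error grows by at most $N2^{-b}D$ per layer, so it never exceeds $\varepsilon/4$.

The rounded row $v$ partitions $[0,1)$ into cells indexed by the neighbors $u$. Replace each GNN layer by sublayers $t=b-1,\dots,0$, and regard the preceding GNN layer as sublayer $b$.

- Sublayer $0$ consists of the nodes $(v,[0,1))$, which apply the updates.
- For $0<t<b$, sublayer $t$ has a copy of every $u$. It also has a node $(v,I)$ for each dyadic interval $I$ of length $2^{-t}$ that is not contained in one cell of row $v$. These nodes apply the identity.

The children of $(v,I)$ correspond to the halves of $I$, with a half contained in cell $u$ replaced by the copy of $u$. Both children of a copy are the next copy. A sublayer has at most $N+N(N-1)$ nodes, and the nested averages reproduce the rounded rows.

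Finally, put the constant maps $x_u$ in layer $1$, with both children equal to $o$, and use the identity at the target node. □

**Lemma 5.** *Let $v$ be in layer $l$, and let $B=\mathrm{Run}_j(v,B_\circ)$ have top $(u,y)$. Let $w_c$ be its node in layer $c\in\mathcal C(l-1)$.*

*(a) The node $u$ is a uniform child of $v$. Given $u$, the vector $y$ has the law of $H_j(u)$.*

*(b) Given $B|_c$, the buffer $B$ has the law of $\mathrm{Run}_j(v,B|_c)$.*

*(c) $\mathbb E\big[\xi_v(u)\bigm| B|_c\big]=\xi_v(w_c)$.*

*Proof.* The loop generates a walk from $v$ in reverse order. Given $u$, the lower part is a walk from $u$, and the Push calls along it do not depend on $v$. This proves (a).

The successive buffers in the loop form a Markov chain. By (7), the entries present when the loop reaches layer $c$ are not removed through layer $l-1$. Thus $B|_c$ is exactly the state of the chain at layer $c$, which proves (b).

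Given this state, $u$ has probability $\pi(v,u)\pi(u,w_c)/\pi(v,w_c)$. Substituting in (3) gives (c). □

**Lemma 6.** *For every node $v$ and every $J\ge0$,*

$$\mathbb E\|H_J(v)-h_v\|^2\le11nD^2(1-\beta)^{J+1}/\beta.$$

*Proof.* Write $e_j(v)=\mathbb E\|H_j(v)-h_v\|^2$. Fix $v\ne o$, and put

$$\bar e_j=\tfrac12(e_j(v_+)+e_j(v_-)),\qquad z=\tfrac12(h_{v_+}+h_{v_-}),\qquad \delta=\tfrac12(h_{v_+}-h_{v_-}).$$

If $v_+=v_-$, then $\xi_v\equiv0$ and $e_j(v)\le\bar e_j$, so (16) below holds. Assume from now on that the children differ. In the notation of Lemma 5, $\xi=\xi_v(u)$ is then a uniform sign, and $h_u=z+\xi\delta$.

*One sample.* First replace $\hat\mu$ in the final Push at $v$ by its mean $\mu_j=\mu_j(v)$. Set

$$X=y-\xi\mu_j,\qquad g=\mathbb E[\xi X],\qquad r_j=\mu_j-\delta.$$

Lemma 5(a) and (4) give $r_{j+1}=r_j+\beta g$ and $\mathbb E[\xi(y-h_u)]=g+r_j$. Since $X-z=(y-h_u)-\xi r_j$,

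$$\mathbb E\|X-z\|^2=\bar e_j-2\langle g,r_j\rangle-\|r_j\|^2. \tag{11}$$

*The redraw.* For $c\in\mathcal C^+(l-1)$, let $V_c=\mathbb E\big\|X-\mathbb E[X\mid B|_{c^-}]\big\|^2$. By Lemma 5(b), selecting $c$ averages two copies of $X$ that are independent given $B|_{c^-}$. This lowers the mean squared error by $V_c/2$.

Because $\xi_v(o)=0$,

$$\xi=\sum_{c\in\mathcal C^+(l-1)}\big(\xi_v(w_c)-\xi_v(w_{c^-})\big).$$

By Lemma 5(c), the term indexed by $c$ has mean zero given $B|_{c^-}$, and its second moment is at most $\chi_c(v)$. Applying Cauchy–Schwarz twice,

$$\|g\|^2\le\Big(\sum_c\sqrt{\chi_c(v)V_c}\Big)^2\le m\sum_c\chi_c(v)V_c. \tag{12}$$

The redraw therefore lowers (11) by $\frac\alpha2\sum_c\chi_c(v)V_c\ge\beta\|g\|^2$.

*The estimated moving average.* The vector $\hat\mu$ is unbiased and independent of $B$ and of the redraw. Its coefficient in the argument of $\sigma_v$ has absolute value at most one. Restoring it adds at most

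$$\nu_j:=\mathbb E\|\hat\mu-\mu_j\|^2\le\frac{\beta^2}{2n}\sum_{i<j}(1-\beta)^{2(j-1-i)}\bar e_i \tag{13}$$

to the mean squared error. As $\sigma_v$ is $1$-Lipschitz,

$$\begin{aligned}e_j(v)&\le\bar e_j+\nu_j-2\langle g,r_j\rangle-\|r_j\|^2-\beta\|g\|^2\\&=\bar e_j+\nu_j+\frac{(1-\beta)\|r_j\|^2-\|r_{j+1}\|^2}{\beta}.\end{aligned} \tag{14}$$

*Summing over stages.* Multiply (14) by $\omega_j=(1-\beta)^{-(j+1)}$ and sum over $0\le j\le J$. The last term telescopes to at most $\|r_0\|^2/\beta\le4D^2/\beta$. By (13),

$$\sum_j\omega_j\nu_j\le\frac{\beta^2}{2n}\sum_{t\ge1}(1-\beta)^{t-2}\sum_i\omega_i\bar e_i\le\frac1n\sum_i\omega_i\bar e_i. \tag{15}$$

Hence $\mathcal E(v)=\sum_{j\le J}\omega_je_j(v)$ satisfies

$$\mathcal E(v)\le\Big(1+\frac1n\Big)\frac{\mathcal E(v_+)+\mathcal E(v_-)}2+\frac{4D^2}\beta,\qquad \mathcal E(o)=0. \tag{16}$$

There are at most $n$ layers, and $4(1+1/n)^n<11$. Thus $\omega_Je_J(v)\le\mathcal E(v)\le11nD^2/\beta$. □

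The next lemma is where the size of the graph enters. Put $\Lambda=4\ln N$.

**Lemma 7.** *Let $(v_l)$ be a walk from a fixed node, indexed by layer. Define, from the top down,*

$$Z_k=1+2\alpha\sum_{l>k}Z_l\sum_{c\in\mathcal C^+(l-1):\ c^-<k}\chi_c(v_l). \tag{17}$$

*Then $\mathbb E\max_kZ_k\le2$.*

*Proof.* Let $\mathrm{Ent}_c(v)\in[0,2\ln N]$ be the entropy of $\pi(v,\cdot)$ on layer $c$. The inequality $(1+t)\ln(1+t)+(1-t)\ln(1-t)\ge t^2$ on $[-1,1]$ gives

$$\mathrm{Ent}_c(v)-\tfrac12\big(\mathrm{Ent}_c(v_+)+\mathrm{Ent}_c(v_-)\big)\ge\tfrac12\chi_c(v).$$

Let $\mathcal G_t=\sigma(v_l:l\ge t)$. Telescoping along the walk yields, for $t>c$,

$$\mathbb E\Big[\sum_{c<l\le t}\chi_c(v_l)\Bigm|\mathcal G_t\Big]\le\Lambda. \tag{18}$$

Set $Y_t=\max_{l\ge t}Z_l$, which is $\mathcal G_t$-measurable, and $Y=\max_lZ_l$. For $l\le t$,

$$Z_l\le Y_t+\sum_{l\le s<t}(Y_s-Y_{s+1}).$$

The increment indexed by $s$ is nonnegative and $\mathcal G_s$-measurable. Applying (18) at $t$ and at each $s$ gives

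$$\mathbb E\Big[\sum_{c<l\le t}Z_l\chi_c(v_l)\Bigm|\mathcal G_t\Big]\le\Lambda\,\mathbb E[Y\mid\mathcal G_t]. \tag{19}$$

Fix $c$. For $t>c$ let $R_t=\sum_{l\ge t}Z_l\chi_c(v_l)$, and let $U_c=R_{c+1}$. Since $m\ge2$, convexity and a change in the order of summation give

$$U_c^m\le m\sum_{l>c}(R_l-R_{l+1})R_l^{m-1}=m\sum_{t>c}\big(R_t^{m-1}-R_{t+1}^{m-1}\big)\sum_{c<l\le t}Z_l\chi_c(v_l).$$

The factor in parentheses on the right is nonnegative and $\mathcal G_t$-measurable. By (19), $\mathbb EU_c^m\le m\Lambda\,\mathbb E[YU_c^{m-1}]$. Hölder's inequality then gives $\|U_c\|_{L^m}\le m\Lambda\|Y\|_{L^m}$. There are at most $n<2^m$ values of $c$, so

$$\big\|\max_cU_c\big\|_{L^m}\le2m\Lambda\|Y\|_{L^m}. \tag{20}$$

Now fix $k$. By (7), every $c$ appearing in (17) satisfies $|k-c|<\mathrm{low}(c)$. For each $s$, at most one odd multiple of $2^s$ is at distance less than $2^s$ from $k$. Hence at most $m$ values of $c$ appear, and $Y\le1+2\alpha m\max_cU_c$. By (20) and (8),

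$$\|Y\|_{L^m}\le1+4\alpha m^2\Lambda\|Y\|_{L^m}=1+\tfrac12\|Y\|_{L^m}.$$

There are finitely many walks, so the norm is finite and is at most $2$. □

**Lemma 8.** *The expected total weight of the Push calls made by $H_j(v)$ is at most $(5n^2)^{j+1}$.*

*Proof.* First count the stage-$j$ calls only. Such a call is identified by a sequence $(w_1,c_1,\dots,w_r,c_r,w_{r+1})$. The pairs $(w_i,c_i)$ describe its enclosing redraws, and $w_{r+1}$ is its own node. If $w_i$ is in layer $l_i$, the sequence must satisfy $c_i\in\mathcal C^+(l_i-1)$ and $c_i^-<l_{i+1}<l_i$.

We claim that this call occurs with probability

$$\pi(v,w_1)\prod_{i=1}^r\alpha\chi_{c_i}(w_i)\,\pi(w_i,w_{i+1}). \tag{21}$$

We also claim that, given its occurrence, the nodes of its input buffer are distributed as the corresponding positions of a walk from $w_{r+1}$.

For $r=0$, both claims follow from the Markov property. For the inductive step, note that the selection of $c_r$ at $w_r$ is independent of the input buffer. The retained nodes are therefore distributed as positions of a walk from $w_r$. Run fills in the conditional bridge, so the retained and new nodes together are again distributed as positions of that walk. The Markov property at $w_{r+1}$ proves both claims.

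Multiply (21) by $2^r$ and sum over all sequences. Expanding (17) shows that the result is $\mathbb E\sum_{k\ge1}Z_k$, which is at most $2n$ by Lemma 7.

Each of these calls starts $2n$ fresh copies of $H_i$ for every $i<j$. Let $K_j$ be the largest expected total weight over starting nodes. Then $K_j\le2n(1+2n\sum_{i<j}K_i)$, and induction gives $1+\sum_{i\le j}K_i\le(1+4n^2)^{j+1}$. □

#### 8.1.2 Remaining steps towards Theorem 1

By Lemma 6 and (9), $H_J$ has root mean squared error at most $\varepsilon/2$ in the binary network. By Lemma 4, its error for the original target is at most $3\varepsilon/4$.

By Lemma 8 and Markov's inequality, the stopping rule applies with probability at most $\varepsilon^2/(16D^2)$. In that case the error is at most $D$. The mean squared error is thus at most $9\varepsilon^2/16+\varepsilon^2/16\le\varepsilon^2$.

Since $1/\beta=64m^3\ln N\le64n^4$, we have $J=O(m^3\lambda\log N)$ and $\log M=O(m^4\lambda\log N)$. At most $M$ Push calls are executed. Apart from its recursive calls, each needs $N^{O(m)}+O(nJ)$ operations, including the draw of its node. This proves the time bound.

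A Push nested in another Push either has a smaller stage or lies inside one more redraw. No executed call lies inside more than $\log_2M$ redraws. The recursion depth is therefore $O(J+\log M)$. Each frame holds $O(1)$ buffers of at most $m+1$ entries, and $\hat\mu$ is accumulated as a running sum. The memory is $O(m\log M)=O(m^5\lambda\log N)$. □

### 8.2 Proof to Theorem 2

Let $G$ be the expression in (5) with Jacobians taken at the exact aggregates. The chain rule for (1) gives $\mathbb EG^\top=\nabla F(\theta)$. Every factor has norm at most one, so $\|\hat G\|\le T$.

The sum has at most $T^2$ factors in total. Replacing them one at a time and applying Theorem 1 conditionally on the path gives

$$\|\mathbb E\hat G^\top-\nabla F(\theta)\|\le LT^2\cdot\frac1{LT^2\sqrt K}=\frac1{\sqrt K}.$$

By induction, $h_v^{(l)}$ is $l$-Lipschitz in $\theta$. Each factor of $G$ is therefore $LT$-Lipschitz, and $\nabla F$ is $LT^3$-Lipschitz. It follows that

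$$\mathbb E[F(\theta_{k+1})\mid\theta_k]\le F(\theta_k)-\frac\eta2\|\nabla F(\theta_k)\|^2+\frac\eta{2K}+\frac{LT^5\eta^2}2.$$

Summing over $k$ and dividing by $\eta K/2$ gives (6).

To compute (5), traverse the path from $l=T$ to $l=1$. Only the current node, the row vector $\hat A_T\cdots\hat A_{l+1}$ and the running sum need to be kept. □

### 8.3 Proof to Theorem 3

Notation in this subsection is local. Set

$$a=\Big\lfloor\tfrac19\log_2\tfrac N{128TS}\Big\rfloor,\quad r=\Big\lfloor\tfrac a{27}\ln\tfrac1{4\varepsilon}\Big\rfloor,\quad s=3S,\quad W=16\cdot2^{6a}s,\quad Q=2^{r-1}.$$

For large $C_0$ and small $c_0$, we have $a\ge20$, $r\ge2$ and $r(3a+1)+1\le T$. The number of calls allowed in the theorem is then at most $Q-1$.

#### 8.3.1 Supporting Lemmas

We first move a signal from one coordinate to another with little loss. Let $\kappa=2/a$ and $(A_0,B_0)=(1,0)$. At step $j$, write $(A,B)=(A_{j-1},B_{j-1})$. If $A\ge2\kappa$, set $x=\min(A,B+2\kappa)$ and $y=x-2\kappa$. Otherwise set $x=y=0$. In both cases $0\le x\le A$ and $0\le y\le B$. Define

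$$g=\tfrac{x+y}2,\quad \bar A=\sqrt{A^2-x^2},\quad \bar B=\sqrt{B^2-y^2},\quad A_j=\sqrt{\bar A^2+g^2},\quad B_j=\sqrt{\bar B^2+g^2}.$$

**Lemma 9.** $B_a\ge e^{-9/a}$.

*Proof.* Since $y\le g\le x$, the sequence $A_j$ is nonincreasing and $B_j$ is nondecreasing. A step with $A<2\kappa$ changes nothing. Any other step lowers $A^2+B^2$ by $(x-y)^2/2=2\kappa^2$, and it gives $A_j=A-\kappa$ or $B_j=B+\kappa$.

If all $a$ steps were of the latter kind, then $B_a-A_a\ge1$, which forces $A_a=0$. So $A_a<2\kappa$ in every case. Hence

$$B_a^2\ge1-2a\kappa^2-4\kappa^2\ge1-9/a\ge e^{-18/a}.\qquad\square$$

A *gate* is a complete binary tree of height $3a$. Each node has a nonnegative input, a state in $\mathbb R_{\ge0}^2$, and an output. A leaf has a scalar input $t$ and state $(t,0)$.

Consider a node at height $ia+j$, where $0\le i\le2$ and $1\le j\le a$. Use the numbers of step $j$, with $0/0=0$. Its left child, in state $(p,q)$, outputs

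$$\big(p\bar A/A,\ \ px/A,\ \ qy/B,\ \ q\bar B/B\big). \tag{22}$$

Its right child uses the same rule with the two middle coordinates exchanged. The node's input $t\in\mathbb R^4$ is the average of these outputs, and its state is

$$\Big(\frac{\bar At_1+g\max(t_2,t_3)}{A_j},\ \ \frac{\bar Bt_4+g\min(t_2,t_3)}{B_j}\Big). \tag{23}$$

When $j=a$, this state $(p,q)$ is replaced by $(q,0)$. The root outputs its first state coordinate.

Let $\psi_v$ be the map from the input of node $v$ to its output. It is positively homogeneous. It is also $1$-Lipschitz, being a composition of the sorting of two coordinates and linear maps of norm at most one.

If both children are in state $(A,B)$, the input is $(\bar A,g,g,\bar B)$, and (23) equals $(A_j,B_j)$. Consequently, when every leaf receives $t$, the root outputs $B_a^3t$.

**Lemma 10.** *Mark some input coordinates of each node of a gate as open. Call a state or output coordinate open if it is nonzero for some nonnegative input supported on the open inputs. Suppose each open input of an internal node is an open output of one of its children. If the root's output is open, then at least eight leaves have an open input.*

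*Proof.* We use induction on the height. The claim is that, in block $i$, an open first state coordinate requires $2^i$ open leaves in the subtree, and an open second coordinate requires $2^{i+1}$.

By (22), any open input comes from an open state coordinate of a child. This proves the claim for the first coordinate.

By (23), the second coordinate requires input $4$, or both inputs $2$ and $3$. If one of these comes from a child's second coordinate, the induction hypothesis applies. Otherwise the first coordinates of both children are open, and the two counts add up to $2^{i+1}$.

The replacement at $j=a$ starts the next block. After three blocks the count is $8$. □

Level $0$ of the graph consists of $W$ source nodes. Each of the levels $1,\dots,r$ has $W$ gates. Every leaf is attached to one root, or source, in the preceding level.

**Lemma 11.** *The attachments can be chosen with the following property. Let $\mathcal A$ be a set of gates in one level, with $1\le|\mathcal A|\le s$. If every gate in $\mathcal A$ has at least eight leaves attached to a set $\mathcal B$, then $|\mathcal B|>3|\mathcal A|$.*

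*Proof.* Attach the leaves of one level independently and uniformly. The probability of a violation with $|\mathcal A|=t$ and $|\mathcal B|=3t$ is at most

$$\Big(\frac{eW}t\Big)^t\Big(\frac{eW}{3t}\Big)^{3t}\Big(\frac{3t\,2^{3a}}W\Big)^{8t}=\Big[e^43^52^{24a}(t/W)^4\Big]^t\le4^{-t}.$$

The sum over $t$ is less than one. Use a successful choice at every level. □

**The network.** Put $\tau=\varepsilon/(6T)$, $d_0=\lceil8\tau^{-2}\ln(64Q^2)\rceil$ and $d=4d_0$. A *key* is an independent uniform vector in $\{\pm d_0^{-1/2}\}^{d_0}$, placed in one of the four blocks of $\mathbb R^d$.

Each internal gate node has four input keys, one per block. These are also the output keys of its two children. Each root and each source has one output key, which is the input key of the leaves attached to it. A source has its key as its input feature, and all other input features are zero.

Let $I_v$ and $O_v$ be the matrices whose columns are the input and output keys of $v$. Their columns are orthonormal.

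Fix a smooth, concave, nondecreasing function $f\le2$ with $f(t)=t$ on $[0,1]$ that is constant on $[3,\infty)$. The map $\rho(z)=f(\|z\|)z/\|z\|$ is $1$-Lipschitz, fixes the unit ball, and has an $O(1)$-Lipschitz Jacobian. Let $\zeta$ have a fixed smooth density supported on $[-1,1]^k$, where $k\in\{1,4\}$ is the input dimension of $\psi_v$. The update at $v$ is

$$z\mapsto O_v\tilde\psi_v(I_v^\top\rho(z)),\qquad \tilde\psi_v(t)=\mathbb E_\zeta\,\psi_v\big((t-2\tau\mathbf 1+\tau\zeta)_+\big). \tag{24}$$

It is $1$-Lipschitz and vanishes at $0$. Convolution makes its Jacobian $O(1/\tau)$-Lipschitz.

Choose one gate in level $r$, and call its output key $w_*$. Connect its root by a chain of identity updates to a single labelled node at height $T$, whose update is $\sqrt{1+\|\theta-z\|^2}$. Each node uses its update in the layer equal to its height above the sources, and uses the zero map in all other layers.

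There are at most $(r+1)W2^{3a+1}+T\le128\cdot2^{9a}TS\le N$ nodes. Add idle nodes to reach $N$, and give self-loops to these and to the sources. Assumptions 1–3 hold with the stated parameters.

For $t\ge0$ we have $\|\tilde\psi_v(t)-\psi_v(t)\|\le6\tau$. By nonexpansiveness and Lemma 9, the aggregate $z_*$ at the labelled node satisfies

$$\|z_*-B_a^{3r}w_*\|\le6\tau T=\varepsilon,\qquad 1\ge B_a^{3r}\ge e^{-27r/a}\ge4\varepsilon. \tag{25}$$

A call at $(v,z)$ *hits* an input key $w$ of $v$ if $\langle w,\rho(z)\rangle\ge\tau$. It *releases* an output key if the corresponding coordinate of $\psi_v$ is nonzero on some nonnegative input supported on the hit coordinates. Reading a source's feature releases its key.

Near $z$, the map (24) is unchanged when the input keys that are not hit and the output keys that are not released are replaced by zero. The oracle's answer is therefore determined by the call, the keys it hits and the keys it releases.

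A key is *guessed* in an interval of calls if the first call in the interval that hits or releases it is a hit.

**Lemma 12.** *For a deterministic procedure that starts from a fixed state and makes at most $Q$ calls, the probability of at least $k$ guesses is at most $(16Q)^{-k}$.*

*Proof.* A guess is specified by a time and one of at most four input positions. There are at most $(4Q)^k$ possible lists of the first $k$ guesses. Fix one list.

Simulate the procedure while exposing keys gradually. At each listed position, fail if the key is already exposed. Otherwise expose it, and fail unless the call hits it. Answer every call as though the unexposed input keys were not hit, and expose the keys that it then releases.

In this simulation the unexposed keys remain independent and uniform. Since $\|\rho(z)\|\le2$, Hoeffding's inequality bounds the conditional probability of passing each test by $\exp(-\tau^2d_0/8)\le1/(64Q^2)$.

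If the list gives the first $k$ guesses of the real run, the two runs agree through the last test, and every test passes. A union bound over the lists finishes the proof. □

#### 8.3.2 Remaining steps towards Theorem 3

Fix the algorithm's random tape. If $\|\nabla F(\theta)\|\le\varepsilon$, then $\|\theta-z_*\|\le2\varepsilon$. By (25), any output $\theta$ this close to $z_*$ has $\langle w_*,\rho(\theta)\rangle\ge\varepsilon\ge\tau$. We may therefore regard a successful output as one final call that hits $w_*$. There are at most $Q$ calls in total.

Apply Lemma 12 with $k=1$ to the whole run, and with $k=S$ to every starting time and every one of the $2^S$ states. Except with probability

$$\frac1{16Q}+Q\,2^S(16Q)^{-S}<\frac14,$$

the whole run has no guess and every interval has fewer than $S$ guesses. We show that success is impossible on this event.

For an interval $\mathcal I$, let $f_i(\mathcal I)$ be the number of gates, or sources, in level $i$ whose output key is released in $\mathcal I$. Any key hit in $\mathcal I$ is either guessed or released in $\mathcal I$.

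Suppose a gate releases its output key in $\mathcal I$, and no input key of its internal nodes is guessed there. Mark as open the inputs hit during $\mathcal I$. Lemma 10 shows that at least eight of its leaves have their input keys hit in $\mathcal I$.

*Many releases force repetition.* Suppose $i\ge1$ and $f_i(\mathcal I)\ge s$. Choose $s$ of these gates, and discard the $g_1$ of them that have a guessed internal key. By Lemma 11, more than $3(s-g_1)$ output keys of level $i-1$ are hit. Let $g_2$ of those be guessed. Since $g_1+g_2<S$,

$$f_{i-1}(\mathcal I)\ge3(s-g_1)-g_2\ge3s-3S=2s.$$

A call releases at most one such key. Thus $\mathcal I$ splits into two intervals, each with $f_{i-1}\ge s$. By induction on $i$,

$$f_i(\mathcal I)\ge s\quad\Longrightarrow\quad\mathcal I\text{ contains at least }2^is\text{ oracle calls}. \tag{26}$$

*Success forces many releases.* Now let $f_i$ refer to the whole run, which has no guesses. Success implies $f_r\ge1$. Lemmas 10 and 11 give $f_{i-1}\ge3f_i$ whenever $1\le f_i\le s$.

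If $f_i<s$ for every $i$, then $f_0\ge3^r$, so there are at least $3^r$ calls. Otherwise let $i$ be the largest index with $f_i\ge s$. Either $i=r$, or $s>f_{i+1}\ge3^{r-i-1}$. In both cases (26) gives at least $2^is\ge2^{r-1}$ calls.

Success thus requires at least $Q$ oracle calls, whereas the algorithm makes at most $Q-1$. Averaging over the random tape proves Theorem 3. □
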